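\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate,natbib}
\usepackage[T1]{fontenc}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand\opt{\textnormal{opt}}
\newcommand\conv{\operatorname{conv}}
\newcommand\bone{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{property}{Property}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Row sums of the inverse covariance matrix \\
for mixtures of first order autoregressions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the row sums of the inverse covariance matrix of a sum, or a continuous mixture, of independent stationary first order autoregressions. After normalization, they are the weights of the best linear unbiased estimator of the mean. We show that the weight vectors of all mixtures with coefficients in $[\alpha,\beta]\subset(-1,1)$ form a convex set, namely the convex hull of the curve obtained by mixing $\alpha$ and $\beta$ only. This yields a necessary and sufficient condition on the interval for the weights of every such mixture to be positive at every sample size, and samples of size five are decisive. For $[-\beta,\beta]$, the condition is $\beta^2<(\sqrt5-1)/2$. For arbitrary mixtures on $(-1,1)$, the absolute values of the weights sum to less than $2$. When such a mixture is observed with white noise, the optimal parameters for partially noncentering the mean are less than $4/3$ in absolute value. Both constants are best possible.
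\\[2mm]
Mathematics subject classification: 15A09, 15B05, 52A20, 62M10
\end{abstract}

\section{Introduction}
The row sums of an inverse covariance matrix determine how correlated observations should be averaged. For stationary processes, the variance of the resulting estimator of the mean has a large literature \citep{Grenander1958, Adenstedt1974}, which is surveyed in \cite{Ginovyan2026}. The individual weights are known explicitly for some special models, such as autoregressions of low order \citep[e.g.][]{Dette2016}. \cite{Tan2018} inverts the symmetric tridiagonal matrices that are Toeplitz apart from two equal corner elements, and bounds the row sums of the inverse. Further bounds for these matrices are given by \cite{Kurmanbek2024a, Kurmanbek2024b}. Tan applies her bounds to a first order autoregression, AR(1), observed with noise. She finds that the optimal noncentering parameters, which are proportional to the weights, are positive for either sign of the autoregressive coefficient, and that they can exceed one when the coefficient is negative.

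The closest general results on the sign of the weights assume a convex autocovariance, a condition studied by \cite{Hajek1956}. In the language of optimal trading, \cite{Alfonsi2012} prove that a convex nonincreasing kernel gives nonnegative weights, and \cite{Deep2026} extend this to games with several traders. For completely monotone kernels in continuous time, \cite{Schied2018} show that the weight function is also convex, and that it is a nonnegative combination of exponentials if the kernel is a finite sum of exponentials and white noise is present. These results cover sums of autoregressions with nonnegative coefficients. Once negative coefficients are allowed, the autocovariance need not be convex or monotone.

White noise is an AR(1) with coefficient zero, so the model in \cite{Tan2018} is a sum of two autoregressions. In this article, we ask which weight vectors can occur when any number of autoregressions, with coefficients of either sign, are added together. We consider $n\times n$ matrices of the form
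\begin{equation}\label{form}
\Sigma=[r_{i-j}]=\int A_\phi\,d\nu(\phi),\qquad
r_k=\int\phi^{|k|}\,d\nu(\phi),\qquad A_\phi=[\phi^{|i-j|}],
\end{equation}
where $n\geq3$ and $0^0=1$. The \emph{mixing measure} $\nu$ is any nonzero finite positive measure on $(-1,1)$. Each $A_\phi$ is positive definite, and hence so is $\Sigma$. Writing $\bone$ for the vector of ones, we denote the row sums of the inverse and the weights by
\begin{equation*}
s=s(\nu)=\Sigma^{-1}\bone,\qquad \pi=\pi(\nu)=s/(\bone^Ts).
\end{equation*}
By symmetry, $s_i=s_{n+1-i}$. A vector is called positive if all its elements are positive.

Our main result is that two components generate everything. As $\nu$ ranges over the measures on an interval $[\alpha,\beta]\subset(-1,1)$, the vector $\pi(\nu)$ ranges over exactly the convex hull of the curve given by the measures on $\{\alpha,\beta\}$. Section \ref{sec:appl} describes where the matrices \eqref{form} occur. We represent the row sums in Section \ref{sec:rowsum} and prove the main result in Section \ref{sec:hull}. Section \ref{sec:pos} identifies the intervals on which all mixtures have positive weights, and Section \ref{sec:bounds} gives bounds that hold for every $\nu$. In Section \ref{sec:noise}, we return to partial noncentering and obtain the best uniform upper bound for the optimal parameters.

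\section{Applications}\label{sec:appl}
Suppose $y=(y_1,\dots,y_n)^T$ has mean $\mu\bone$ and covariance matrix $\Sigma$. The best linear unbiased estimator (BLUE) of $\mu$ is $\pi^Ty$. It lies between the smallest and the largest observation for all $y$ if and only if no weight is negative. More generally, $\sum_i|\pi_i|$ is the largest change in the estimate that can result from changing each observation by at most one.

Let $\delta_\phi$ denote the unit mass at $\phi$. A sum of independent stationary AR(1) processes with coefficients $\phi_l$ and variances $\nu_l$ has covariance matrix \eqref{form} with $\nu=\sum_l\nu_l\delta_{\phi_l}$. Such sums are used to describe volatility on several time scales \citep{BNS2001}, and continuous mixing measures arise when many heterogeneous units are aggregated \citep{Granger1980}.

The same matrices occur in Markov chain Monte Carlo. By the spectral theorem, the autocovariances of a square integrable function of a stationary reversible chain are the moments of a measure on $[-1,1]$ \citep[see][]{Berg2023}. This measure is carried by the spectrum of the transition operator on functions with mean zero, which may contain points of both signs. Bounds on that spectrum are often available when the measure itself is unknown. This leads to the question of what can be said about $\pi(\nu)$ given only an interval that carries $\nu$.

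A third application, to the parametrization of state space models, is treated in Section \ref{sec:noise}.

\section{Row sums of the inverse}\label{sec:rowsum}
We begin with a family of vectors on which $A_\phi$ acts in a simple way (Lemma \ref{lem:action}). The row sums are then expanded in this family in Theorem \ref{thm:rowsum}.

\begin{definition}
Let $e=(1,0,\dots,0,1)^T$. For $-1<\theta\leq1$, let $h_\theta$ have $i$th element $\theta^{i-1}+\theta^{n-i}$. Let $g_\theta$ have $i$th element $\theta^{i-2}+\theta^{n-1-i}$ for $2\leq i\leq n-1$, and first and last elements zero. For $-1\leq\phi<1$ with $\phi\neq\theta$, let
\begin{equation*}
k(\phi,\theta)=\frac{1}{\theta-\phi}+\frac{\theta^{n-2}}{1-\phi\theta},\qquad
P(\phi,\theta)=\frac{1-\phi^2}{(\theta-\phi)(1-\phi\theta)}.
\end{equation*}
\end{definition}

\noindent We have $h_1=2\cdot\bone$ and $k(\phi,1)=2/(1-\phi)$. The function $\tau(\theta)=\theta/(1+\theta^2)$ is strictly increasing on $[-1,1]$, and
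\begin{equation}\label{tau}
(1+\theta^2)P(\phi,\theta)=\frac{1-\phi^2}{1+\phi^2}\cdot\frac{1}{\tau(\theta)-\tau(\phi)}.
\end{equation}

\begin{lemma}\label{lem:action}
If $|\phi|<1$, $-1<\theta\leq1$ and $\theta\neq\phi$, then
\begin{equation*}
A_\phi e=h_\phi,\qquad A_\phi g_\theta=P(\phi,\theta)h_\theta-k(\phi,\theta)h_\phi.
\end{equation*}
\end{lemma}
\begin{proof}
The first identity is immediate. For $1\leq i\leq n-1$, summing separately over $j\leq i$ and $j>i$ gives
\begin{equation*}
\begin{aligned}
\sum_{j=2}^{n-1}\phi^{|i-j|}\theta^{j-2}
&=\frac{\theta^{i-1}-\phi^{i-1}}{\theta-\phi}+\frac{\phi\theta^{i-1}-\phi^{n-i}\theta^{n-2}}{1-\phi\theta}\\
&=P(\phi,\theta)\theta^{i-1}-\frac{\phi^{i-1}}{\theta-\phi}-\frac{\theta^{n-2}\phi^{n-i}}{1-\phi\theta}.
\end{aligned}
\end{equation*}
This also holds for $i=n$, when the first fraction contains a superfluous term $\theta^{n-2}$ and the second equals $-\theta^{n-2}$. Adding the same identity with $i$ replaced by $n+1-i$ gives the result.
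\end{proof}

\begin{property}\label{prop:sign}
Let $-1\leq a<b<1$ and $\theta\in(-1,1]\setminus\{a,b\}$. Then $k(a,\theta)-k(b,\theta)$ is positive if $a<\theta<b$ and negative otherwise.
\end{property}
\begin{proof}
We have
\begin{equation}\label{divdiff}
\frac{k(a,\theta)-k(b,\theta)}{b-a}=\frac{1}{(\theta-a)(b-\theta)}-\frac{\theta^{n-1}}{(1-a\theta)(1-b\theta)}.
\end{equation}
For $\theta=1$, this equals $-2/\{(1-a)(1-b)\}$. For $|\theta|<1$, we use $(1-a\theta)^2-(\theta-a)^2=(1-a^2)(1-\theta^2)\geq0$ and the same relation for $b$. The first fraction on the right is then strictly larger in absolute value than the second, so it determines the sign.
\end{proof}

\begin{theorem}\label{thm:rowsum}
Let $\nu=\sum_{l=1}^p\nu_l\delta_{\phi_l}$, where $\nu_l>0$ and $-1<\phi_1<\dots<\phi_p<1$. The function $f(\theta)=\sum_l\nu_lP(\phi_l,\theta)$ has exactly one zero $\theta_j$ in $(\phi_j,\phi_{j+1})$ for $j=1,\dots,p-1$. Put $\theta_p=1$. There are positive numbers $c_0,\dots,c_p$, with $c_p=1/\{2f(1)\}$, such that
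\begin{equation}\label{system}
\sum_{j=1}^pc_jk(\phi_l,\theta_j)=c_0,\quad(l=1,\dots,p),
\end{equation}
and
\begin{equation}\label{rep}
s=c_0e+\sum_{j=1}^pc_jg_{\theta_j}.
\end{equation}
\end{theorem}
\begin{proof}
By \eqref{tau}, $(1+\theta^2)f(\theta)$ decreases strictly from $+\infty$ to $-\infty$ on each interval $(\phi_j,\phi_{j+1})$, and $f(1)>0$. For arbitrary coefficients $c_j$, Lemma \ref{lem:action} gives
\begin{equation}\label{master}
\Sigma\Big(c_0e+\sum_{j=1}^pc_jg_{\theta_j}\Big)
=\sum_{j=1}^pc_jf(\theta_j)h_{\theta_j}
+\sum_{l=1}^p\nu_l\Big\{c_0-\sum_{j=1}^pc_jk(\phi_l,\theta_j)\Big\}h_{\phi_l}.
\end{equation}
If \eqref{system} holds, the right side is $2c_pf(1)\bone$. It therefore suffices to find a positive solution of \eqref{system} with the stated value of $c_p$.

For $p\geq2$, subtracting consecutive equations of \eqref{system} gives
\begin{equation}\label{Msystem}
\sum_{j=1}^{p-1}M_{lj}c_j=c_p\{k(\phi_{l+1},1)-k(\phi_l,1)\},\quad(l=1,\dots,p-1),
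\end{equation}
where $M_{lj}=k(\phi_l,\theta_j)-k(\phi_{l+1},\theta_j)$. By Property \ref{prop:sign}, the right sides are positive, the diagonal of $M$ is positive, and all other elements of $M$ are negative. The $j$th column sum is $k(\phi_1,\theta_j)-k(\phi_p,\theta_j)$, which is positive by the same property. Write $M=D-B$, where $D$ is the diagonal part. Then $BD^{-1}$ is nonnegative with column sums less than one, so $M^{-1}=D^{-1}\sum_{i\geq0}(BD^{-1})^i\geq D^{-1}$ elementwise. Hence \eqref{Msystem} has a positive solution.

For every $p\geq1$, we now obtain a solution of \eqref{system} by defining $c_0$ through its first equation. Property \ref{prop:sign} gives
\begin{equation}\label{c0}
c_0=\sum_{j=1}^pc_jk(\phi_1,\theta_j)>\sum_{j=1}^pc_jk(-1,\theta_j)=\sum_{j=1}^pc_j\frac{1+\theta_j^{n-2}}{1+\theta_j}>0,
\end{equation}
which completes the proof.
\end{proof}

For nonnegative $\phi_l$, the expansion \eqref{rep} is a discrete counterpart of Example 7 of \cite{Schied2018}, where the exponents also interlace. The use of matrices with the sign pattern of $M$ is likewise familiar in the literature on optimal trading \citep[see][]{Deep2026}. Property \ref{prop:sign} allows coefficients of either sign. Note that positivity of the $c_j$ no longer implies positivity of $s$, since $g_\theta$ can have negative elements when $\theta<0$.

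To pass to general mixing measures, we use Richter's theorem \citep{Richter1957, Bayer2006}. It states that if a finite positive measure is concentrated on a measurable set $J$, and finitely many integrable functions are given, then some positive measure with finitely many atoms, all in $J$, gives these functions the same integrals. We apply it to $1,\phi,\dots,\phi^{n-1}$, whose integrals determine $\Sigma$.

\begin{corollary}\label{cor:basic}
Let $q_\theta=k(-1,\theta)e+g_\theta$. For every mixing measure $\nu$,
\begin{enumerate}[(i)]
\item $s$ is a linear combination, with positive coefficients, of $e$, $q_1$ and finitely many (possibly no) vectors $q_\theta$ with $|\theta|<1$,
\item $0<s_2<2s_1$, and $|s_i|\leq s_2$ for $2\leq i\leq n-1$,
\item $0<s_i\leq s_1$ for all $i$ if $\nu$ is concentrated on $[0,1)$.
\end{enumerate}
\end{corollary}
\begin{proof}
We may assume that $\nu$ has finite support. Then (i) follows from \eqref{rep} and \eqref{c0}. The second element of $q_\theta$ is $1+\theta^{n-3}>0$, and
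\begin{equation*}
\begin{gathered}
2k(-1,\theta)-(1+\theta^{n-3})=(1-\theta)(1-\theta^{n-3})/(1+\theta)\geq0,\\
1+\theta^{n-3}\pm(\theta^{i-2}+\theta^{n-1-i})=(1\pm\theta^{i-2})(1\pm\theta^{n-1-i})\geq0.
\end{gathered}
\end{equation*}
Thus (ii) follows from (i), and $s_2<2s_1$ is strict because $e$ has a positive coefficient. In (iii), every $\theta_j$ is positive, so $s$ is positive. In addition, $k(\phi_1,\theta_j)\geq k(0,\theta_j)$ and $k(0,\theta)-(1+\theta^{n-3})=(1-\theta)(1-\theta^{n-2})/\theta\geq0$ for $0<\theta\leq1$. Hence $s_1\geq s_2$.
\end{proof}

\section{The set of attainable weights}\label{sec:hull}
In this section and the next, $-1<\alpha<\beta<1$. If the extreme atoms of $\nu$ are $\alpha$ and $\beta$, then two of the equations \eqref{system} do not involve the other atoms. We show that these two equations are the only restrictions on the positive coefficients in \eqref{rep}.

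\begin{definition}\label{def:z}
Let $\kappa=(1-\alpha)(1-\beta)$. For $\alpha<\theta<\beta$, let
\begin{equation*}
\begin{gathered}
R_n(\theta)=\left\{\frac{1}{(\theta-\alpha)(\beta-\theta)}-\frac{\theta^{n-1}}{(1-\alpha\theta)(1-\beta\theta)}\right\}^{-1},\\
z(\theta)=\{R_n(\theta)k(\alpha,\theta)+1-\beta\}e+R_n(\theta)g_\theta+(\kappa/2)g_1.
\end{gathered}
\end{equation*}
\end{definition}

\noindent By \eqref{divdiff} and Property \ref{prop:sign}, $R_n(\theta)=(\beta-\alpha)/\{k(\alpha,\theta)-k(\beta,\theta)\}$ is positive.

\begin{lemma}\label{lem:cone}
Let $p\geq2$. A vector is a positive multiple of $s(\nu)$ for some $\nu$ consisting of exactly $p$ atoms, the smallest being $\alpha$ and the largest $\beta$, if and only if it has the form
\begin{equation}\label{cone}
\sum_{j=1}^{p-1}\lambda_jz(\theta_j),\qquad\lambda_j>0,\quad\alpha<\theta_1<\dots<\theta_{p-1}<\beta.
\end{equation}
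For $p=2$, the measure corresponding to $z(\theta)$ can be chosen independently of $n$.
\end{lemma}
\begin{proof}
Let $\alpha<\theta_1<\dots<\theta_{p-1}<\beta$ and $\theta_p=1$. Given $c_0$ and positive $c_1,\dots,c_p$, put
\begin{equation*}
v=c_0e+\sum_{j=1}^pc_jg_{\theta_j},\qquad G(\phi)=\sum_{j=1}^pc_jk(\phi,\theta_j),\qquad\lambda_j=\frac{c_j}{R_n(\theta_j)}\quad(j<p).
\end{equation*}
By \eqref{divdiff}, $G(\alpha)-G(\beta)=(\beta-\alpha)(\sum_{j<p}\lambda_j-2c_p/\kappa)$. Hence $G(\alpha)=G(\beta)=c_0$ if and only if
\begin{equation}\label{two}
c_p=\frac\kappa2\sum_{j<p}\lambda_j,\qquad
c_0=\sum_{j<p}\lambda_j\{R_n(\theta_j)k(\alpha,\theta_j)+1-\beta\},
\end{equation}
and in that case $v=\sum_{j<p}\lambda_jz(\theta_j)$. Necessity now follows from Theorem \ref{thm:rowsum}, by taking $l=1$ and $l=p$ in \eqref{system}.

Conversely, given \eqref{cone}, define $c_j=\lambda_jR_n(\theta_j)$ for $1\leq j<p$, and define $c_0$ and $c_p$ by \eqref{two}. Put $\phi_1=\alpha$ and $\phi_p=\beta$. For $2\leq l\leq p-1$, the function $G$ is continuous on $(\theta_{l-1},\theta_l)$, and it tends to $-\infty$ at the left end and to $+\infty$ at the right end. Choose $\phi_l$ in this interval with $G(\phi_l)=c_0$. Then \eqref{system} holds and $\phi_1<\theta_1<\phi_2<\dots<\theta_{p-1}<\phi_p$.

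It remains to choose the masses. Consider the partial fraction expansion
\begin{equation*}
\frac{\prod_{j=1}^{p-1}\{t-\tau(\theta_j)\}}{\prod_{l=1}^p\{t-\tau(\phi_l)\}}=\sum_{l=1}^p\frac{a_l}{t-\tau(\phi_l)},\qquad
a_l=\frac{\prod_{j=1}^{p-1}\{\tau(\phi_l)-\tau(\theta_j)\}}{\prod_{i\neq l}\{\tau(\phi_l)-\tau(\phi_i)\}}.
\end{equation*}
The numerator and the denominator of $a_l$ each have $p-l$ negative factors, so $a_l>0$. Let $\nu$ have mass $a_l(1+\phi_l^2)/(1-\phi_l^2)$ at $\phi_l$. By \eqref{tau}, $f(\theta_j)=0$ for $j<p$, and \eqref{master} gives $\Sigma v=2c_pf(1)\bone$. Thus $v$ is a positive multiple of $s(\nu)$. If $p=2$, neither the atoms nor their masses depend on $n$.
\end{proof}

\begin{theorem}\label{thm:hull}
For every $n\geq3$ and $-1<\alpha<\beta<1$,
\begin{equation*}
\{\pi(\nu):\nu\text{ is concentrated on }[\alpha,\beta]\}
=\conv\{\pi((1-t)\delta_\alpha+t\delta_\beta):0\leq t\leq1\},
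\end{equation*}
where $\conv$ denotes the convex hull.
\end{theorem}
\begin{proof}
Let $\Pi$ be the set on the left, and let $\Pi_0$ be the part given by finitely supported measures with atoms at both $\alpha$ and $\beta$. Let $\Gamma$ be the curve on the right and $\Gamma_0$ its part with $0<t<1$. Lemma \ref{lem:cone} with $p=2$ shows that $\bone^Tz(\theta)>0$ and $\Gamma_0=\{z(\theta)/\bone^Tz(\theta):\alpha<\theta<\beta\}$. The lemma for general $p$ then gives $\Pi_0=\conv\Gamma_0$.

Rescaling $\nu$ does not change $\pi(\nu)$, so we may restrict attention to probability measures on $[\alpha,\beta]$. They form a weakly compact set on which $\pi$ is continuous, and those defining $\Pi_0$ are dense in it. Hence $\Pi$ is the closure of $\Pi_0$. The curve $\Gamma$ is compact and is the closure of $\Gamma_0$, so $\conv\Gamma$ is the closure of $\conv\Gamma_0$.
\end{proof}

\begin{corollary}\label{cor:estimate}
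Let $\nu$ be concentrated on $[\alpha,\beta]$. For every $y\in\mathbb{R}^n$, there is a $t\in[0,1]$ such that the BLUE takes the same value at $y$ under $\nu$ and under $(1-t)\delta_\alpha+t\delta_\beta$.
\end{corollary}
\begin{proof}
The image of $\Gamma$ under $\pi\mapsto\pi^Ty$ is an interval, so it equals the image of $\conv\Gamma$.
\end{proof}

\begin{remark}
The matrices themselves are not generated in this way. For $\alpha<\phi<\beta$, the first rows of $A_\alpha$, $A_\phi$ and $A_\beta$ are linearly independent, so $A_\phi$ is not a linear combination of the other two.
\end{remark}

\begin{remark}
The curve $\Gamma$ is governed by the matrices of \cite{Tan2018}. We have
\begin{equation*}
\{(1-t)A_\alpha+tA_\beta\}^{-1}=A_\beta^{-1}\{tA_\alpha^{-1}+(1-t)A_\beta^{-1}\}^{-1}A_\alpha^{-1},
\end{equation*}
and $tA_\alpha^{-1}+(1-t)A_\beta^{-1}$ is tridiagonal, and Toeplitz apart from two equal corner elements. If $\alpha=0$ or $\beta=0$, then $\Gamma$ is traced out by the AR(1) plus noise model as its signal-to-noise ratio runs over $[0,\infty]$.
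\end{remark}

\section{Positivity of the row sums}\label{sec:pos}
By Corollary \ref{cor:basic}, the first two and the last two row sums are always positive. Thus a negative row sum requires $n\geq5$. We show that $n=5$ is the least favorable order.

\begin{theorem}\label{thm:pos}
For $-1<\alpha<\beta<1$, the following statements are equivalent.
\begin{enumerate}[(i)]
\item The vector $s(\nu)$ is positive for every $n\geq3$ and every $\nu$ concentrated on $[\alpha,\beta]$.
\item For $n=5$, we have $s_3(\nu)>0$ for every $\nu$ concentrated on $\{\alpha,\beta\}$.
\item $(\beta-\alpha)^2(\alpha+\beta-\alpha\beta)<\big(\sqrt{1-\alpha^2}+\sqrt{1-\beta^2}\big)^2$.
\end{enumerate}
If the inequality in (iii) is strictly reversed, then $s_3(\nu)<0$ for $n=5$ and some $\nu$ concentrated on $\{\alpha,\beta\}$.
\end{theorem}
\begin{proof}
Clearly (i) implies (ii). Assume (ii). A single atom gives positive row sums by Theorem \ref{thm:rowsum}. By Theorem \ref{thm:hull}, Lemma \ref{lem:cone} and Corollary \ref{cor:basic}, it suffices to show that
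\begin{equation}\label{zi}
z_i(\theta)=\kappa+R_n(\theta)(\theta^{i-2}+\theta^{n-1-i})
\end{equation}
is positive for $n\geq5$, $3\leq i\leq n-2$ and $\alpha<\theta<\beta$. This is clear if $\theta\geq0$. If $\theta<0$, both powers in \eqref{zi} are at least $\theta$. Moreover $R_n(\theta)\leq R_5(\theta)$, because $\theta^{n-1}\leq\theta^4$. Hence
\begin{equation*}
z_i(\theta)\geq\kappa+2\theta R_n(\theta)\geq\kappa+2\theta R_5(\theta).
\end{equation*}
The last expression is $z_3(\theta)$ for $n=5$, which is positive by (ii) and Lemma \ref{lem:cone}. This proves (i).

Next we show that (ii) is equivalent to (iii). For $n=5$, the equation $\Sigma s=\bone$ reduces to
\begin{equation*}
\begin{bmatrix}
r_0+r_4&r_1+r_3&r_2\\
r_1+r_3&r_0+r_2&r_1\\
2r_2&2r_1&r_0
\end{bmatrix}
\begin{bmatrix}s_1\\s_2\\s_3\end{bmatrix}
=\begin{bmatrix}1\\1\\1\end{bmatrix}.
\end{equation*}
Doubling the first two rows gives the matrix of the quadratic form $\Sigma$ on vectors $(a,b,c,b,a)^T$, so the determinant is positive. By Cramer's rule, $s_3$ has the sign of
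\begin{equation*}
\begin{aligned}
\Delta&=(r_0-2r_2+r_4)(r_0-2r_1+r_2)+(r_1-r_3)(r_1-2r_2+r_3)\\
&=\int(1-\phi^2)^2d\nu\int(1-\phi)^2d\nu+\int\phi(1-\phi^2)\,d\nu\int\phi(1-\phi)^2d\nu.
\end{aligned}
\end{equation*}
Write $\nu=u(1-\alpha)^{-1}\delta_\alpha+v(1-\beta)^{-1}\delta_\beta$, where $u,v\geq0$ are not both zero. Expanding,
\begin{equation*}
\begin{aligned}
\Delta&=(1-\alpha^2)u^2+(1-\beta^2)v^2+\{2-\alpha^2-\beta^2-(\beta-\alpha)^2(\alpha+\beta-\alpha\beta)\}uv\\
&=\big(u\sqrt{1-\alpha^2}-v\sqrt{1-\beta^2}\big)^2+Cuv,
\end{aligned}
\end{equation*}
where $C$ is the right side of (iii) minus the left side. If $C>0$, then $\Delta>0$. On the other hand, there are positive $u$ and $v$ for which the square vanishes, and $\Delta$ then has the sign of $C$. This proves the equivalence and the final statement.
\end{proof}

\begin{corollary}\label{cor:golden}
Let $\omega=(\sqrt5-1)/2$ and $0<\beta<1$. The row sums are positive for every $n\geq3$
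\begin{enumerate}[(i)]
\item and every $\nu$ concentrated on $[-\beta,\beta]$ if and only if $\beta<\sqrt\omega\approx0.786$,
\item and every $\nu$ concentrated on $(-1,\beta]$ if and only if $\beta\leq\omega\approx0.618$.
\end{enumerate}
\end{corollary}
\begin{proof}
For $\alpha=-\beta$, condition (iii) of Theorem \ref{thm:pos} reads $\beta^4<1-\beta^2$. This proves (i).

For necessity in (ii), let $\alpha\to-1$ in that condition. We obtain $(1+\beta)^2(2\beta-1)\leq1-\beta^2$, that is, $\beta^2+\beta\leq1$. For sufficiency, Richter's theorem shows that it is enough to verify the condition for the intervals $[-t,\omega]$ with $0<t<1$. Since $\omega^2+\omega=1$, its left side is
\begin{equation*}
\omega(\omega+t)^2(1-\omega t)=\omega^2(\omega+t)(1+t-t^2)\leq\omega(1+t-t^2)\leq(1-\omega^2)+(1-t^2),
\end{equation*}
which is strictly less than its right side.
\end{proof}

In particular, every sum of autoregressions with negative coefficients has positive weights, with or without white noise. For an example of failure, take $\nu=\delta_{-0.8}+9\delta_{0.8}$. Its autocovariances $10,\ 6.4,\ 6.4,\ 4.096,\ 4.096,\dots$ are positive and nonincreasing, but $\Delta=1.296\times3.6-2.304^2<0$. The middle one of five observations therefore receives a negative weight.

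The threshold changes if only large samples are considered.

\begin{theorem}\label{thm:large}
Let $-1<\alpha<\beta<1$ and $d=\sqrt{1-\alpha}-\sqrt{1-\beta}$. If $d<1$, there is an $n_0$ such that $s(\nu)$ is positive for all $n\geq n_0$ and all $\nu$ concentrated on $[\alpha,\beta]$. If $d>1$, there is a $\nu$ concentrated on $\{\alpha,\beta\}$ such that $s_3(\nu)<0$ for all sufficiently large $n$.
\end{theorem}
\begin{proof}
If $\alpha\geq0$, then $d<1$ and Corollary \ref{cor:basic} applies. Suppose $\alpha<0$, so that $b=1-\alpha-\beta>0$. Note that $b-2\sqrt\kappa=d^2-1$, and put
\begin{equation*}
L(\theta)=\kappa+\theta(\theta-\alpha)(\beta-\theta)=(1-\theta)(\theta^2+b\theta+\kappa).
\end{equation*}
Since $0<(\theta-\alpha)(\beta-\theta)<(1-\alpha\theta)(1-\beta\theta)$ on $(\alpha,\beta)$, Definition \ref{def:z} shows that $R_n(\theta)\to(\theta-\alpha)(\beta-\theta)$ uniformly on this interval.

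If $d<1$, the quadratic factor of $L$ has no real root, so $L$ has a positive minimum on $[\alpha,\beta]$. As before, we only need to consider \eqref{zi} for $\theta<0$ and $3\leq i\leq n-2$. One of the two exponents is at least $(n-3)/2$, so
\begin{equation*}
z_i(\theta)\geq\kappa+R_n(\theta)\big(\theta-|\alpha|^{(n-3)/2}\big).
\end{equation*}
The right side converges uniformly to $L(\theta)$, which proves the first statement.

If $d>1$, then $L(\theta)<0$ at $\theta=-b/2<0$. This forces $(\theta-\alpha)(\beta-\theta)>0$, so $\theta\in(\alpha,\beta)$. The measure corresponding to $z(\theta)$ in Lemma \ref{lem:cone} does not depend on $n$, and $z_3(\theta)\to L(\theta)<0$.
\end{proof}

For $[-\beta,\beta]$, we have $d^2=2-2\sqrt{1-\beta^2}$. The large-sample threshold is thus $\beta=\sqrt3/2\approx0.866$.

\section{Bounds for the weights}\label{sec:bounds}
We now remove all restrictions on the mixing measure, and show that the negative weights remain uniformly bounded.

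\begin{theorem}\label{thm:bounds}
For every $n\geq5$ and every mixing measure on $(-1,1)$,
\begin{equation*}
-\frac14<\pi_i<\frac12\quad(i=1,\dots,n),\qquad\sum_{i=1}^n|\pi_i|<2-\frac{2}{n-1}.
\end{equation*}
The bound $1/2$ is best possible for each $n$, the bound $-1/4$ for $n=5$, and the last bound for each odd $n$.
\end{theorem}
\begin{proof}
Let $N(v)=\sum_i\max(-v_i,0)$. This is a convex function and $\sum_i|\pi_i|=1+2N(\pi)$, so the last bound is equivalent to $N(\pi)<(n-3)/\{2(n-1)\}$. Put $\bar q_\theta=q_\theta/\bone^Tq_\theta$, where $\bone^Tq_1=2(n-1)$ and
\begin{equation*}
\bone^Tq_\theta=2\,\frac{1+\theta^{n-2}}{1+\theta}+2\,\frac{1-\theta^{n-2}}{1-\theta}=\frac{4(1-\theta^{n-1})}{1-\theta^2}\geq4,\quad(|\theta|<1).
\end{equation*}
By Corollary \ref{cor:basic}, $\pi$ is a convex combination of $e/2$ and vectors $\bar q_\theta$, in which $\bar q_1$ has a positive coefficient. The vector $\bar q_1=(1,2,\dots,2,1)^T/\{2(n-1)\}$ satisfies all the bounds strictly, and $e/2$ satisfies them weakly. Hence it suffices to prove them weakly for $\bar q_\theta$ with $|\theta|<1$.

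The interior elements of $q_\theta$ are at most $2$ and have a positive sum, and the two end elements are positive and equal. Thus no element of $\bar q_\theta$ exceeds $1/2$. Negative elements can occur only if $\theta=-t<0$ and $3\leq i\leq n-2$, and they arise from the odd powers of $\theta$. Therefore
\begin{equation*}
N(q_\theta)\leq2\sum_{\substack{1\leq l\leq n-4\\ l\text{ odd}}}t^l\leq\frac{2t(1-t^{n-3})}{1-t^2}.
\end{equation*}
Both inequalities are equalities if $n$ is odd, as the two exponents in each element then have the same parity. Writing $t=\exp(-2\xi)$ and using the fact that $\sinh(\xi)/\xi$ is increasing for $\xi>0$,
\begin{equation}\label{negmass}
N(\bar q_\theta)\leq\frac{t(1-t^{n-3})}{2(1-t^{n-1})}=\frac{\sinh\{(n-3)\xi\}}{2\sinh\{(n-1)\xi\}}\leq\frac{n-3}{2(n-1)}.
\end{equation}
Every element other than the middle one occurs twice, so it exceeds $-1/4$ by \eqref{negmass}. If $n$ is odd, the middle element has absolute value
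\begin{equation*}
\frac{t^{(n-3)/2}(1-t^2)}{2(1-t^{n-1})}=\frac{\sinh(2\xi)}{2\sinh\{(n-1)\xi\}}\leq\frac1{n-1}\leq\frac14.
\end{equation*}

It remains to prove sharpness. The vector $\pi(\delta_\phi)$ is proportional to $(1,1-\phi,\dots,1-\phi,1)^T$ and tends to $e/2$ as $\phi\to1$. For fixed $\theta$, the vector $z(\theta)$ tends to $(1-\theta^2)(1-\theta^{n-1})^{-1}q_\theta$ as $\alpha\to-1$ and $\beta\to1$. Thus $\bar q_\theta$ is a limit of weight vectors. For odd $n$, $N(\bar q_\theta)\to(n-3)/\{2(n-1)\}$ as $\theta\to-1$. For $n=5$, this limit is $1/4$ and only the middle element is negative.
\end{proof}

\section{Application to AR(1) mixtures with observational noise}\label{sec:noise}
Consider the model
\begin{equation*}
y_t=x_t+\sigma_\epsilon\epsilon_t,\quad(t=1,\dots,n),\qquad x=(x_1,\dots,x_n)^T\sim N(\mu\bone,K),
\end{equation*}
where $\sigma_\epsilon>0$, the $\epsilon_t$ are standard normal and independent of each other and of $x$, and $K=\int A_\phi\,d\nu_x(\phi)$ for a mixing measure $\nu_x$. The covariance matrix $\Sigma=K+\sigma_\epsilon^2I$ of $y$ has the form \eqref{form} with $\nu=\nu_x+\sigma_\epsilon^2\delta_0$.

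A partially noncentered parametrization replaces the latent vector $x$ by $x-\mu w$, where $w\in\mathbb{R}^n$ is a working parameter \citep{Papaspiliopoulos2007, Tan2017, Wang2026}. Let $\Omega=\sigma_\epsilon^{-2}I+K^{-1}$. Given $y$ and $\mu$, the vector $x-\mu w$ is normal with covariance matrix $\Omega^{-1}$ and mean $\Omega^{-1}(\sigma_\epsilon^{-2}y+\mu K^{-1}\bone)-\mu w$. This distribution is free of $\mu$ exactly when $w$ equals
\begin{equation*}
w^\opt=\Omega^{-1}K^{-1}\bone=\bone-\sigma_\epsilon^{-2}\Omega^{-1}\bone=\sigma_\epsilon^2\,s(\nu).
\end{equation*}
For a single autoregression, this is the vector shown by \cite{Tan2017} to make the EM algorithm for $\mu$ converge in one step.

By Corollary \ref{cor:golden}, $w^\opt$ is positive if $\nu_x$ is concentrated on $(-1,\omega]$, or on $[-\beta,\beta]$ with $\beta<\sqrt\omega$. It need not be positive in general. For $n=5$ and $\nu_x=\delta_{-0.8}+9\delta_{0.8}$, continuity gives $w_3^\opt<0$ when $\sigma_\epsilon$ is small.

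We turn to the size of $w^\opt$. For one autoregression with coefficient $\phi<0$ and signal-to-noise ratio $\gamma$, \cite{Tan2018} obtains the upper bound
\begin{equation*}
1+\frac{\gamma}{1-\phi^2+\gamma}-\frac{2\gamma}{(1-\phi)^2+\gamma},
\end{equation*}
whose supremum over $\phi$ and $\gamma$ is $2$. We show that the supremum of $w_i^\opt$ is in fact $4/3$, and that additional components do not increase it.

Define an inner product on real polynomials in $\zeta$ by $\langle\zeta^i,\zeta^j\rangle=r_{i-j}$, and let $W(\zeta)=\sum_{i=1}^ns_i\zeta^{i-1}$. Multiplication by $\zeta$ is an isometry, and $\Sigma s=\bone$ states that $\langle W,V\rangle=V(1)$ whenever $\deg V<n$. Thus $W$ is a kernel polynomial, whose zeros are known to lie on the unit circle \citep[Chapter XI]{Szego1975}. We include the short argument for the part that we need.

\begin{lemma}\label{lem:W}
The measure $m$ defined by $dm(\phi)=W(\phi)\,d\nu(\phi)$ is a probability measure.
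\end{lemma}
\begin{proof}
If $W=(\zeta-a)V$ with $a$ real, then
\begin{equation*}
0=\langle W,(\zeta-1)V\rangle=(1+a)\{\|V\|^2-\langle\zeta V,V\rangle\}=\tfrac12(1+a)\|(\zeta-1)V\|^2,
\end{equation*}
so $a=-1$. As $W(0)=s_1>0$, it follows that $W$ is positive on $(-1,1)$. The first row of $\Sigma s=\bone$ gives $\int W\,d\nu=1$.
\end{proof}

\begin{theorem}\label{thm:wopt}
For every $n\geq3$, $\sigma_\epsilon>0$ and mixing measure $\nu_x$ on $(-1,1)$,
\begin{equation*}
0<w_1^\opt=w_n^\opt\leq1,\qquad|w_i^\opt|\leq w_2^\opt<\frac43,\quad(i=2,\dots,n-1).
\end{equation*}
The constant $4/3$ is best possible, even for $n=3$ and a single autoregression.
\end{theorem}
\begin{proof}
Write $w=w^\opt$ and $\rho=s_2/s_1$. By Corollary \ref{cor:basic}, $w_1>0$, $0<\rho<2$ and $|w_i|\leq w_2$ for $2\leq i\leq n-1$. Since $\nu(\{0\})\geq\sigma_\epsilon^2$, Lemma \ref{lem:W} gives
\begin{equation}\label{atom}
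w_1=\sigma_\epsilon^2W(0)\leq m(\{0\})\leq1.
\end{equation}

We estimate the norm of $(1-\zeta^2)W$ in two ways. For integers $i$, let $U_i=\sum_{j=1}^nr_{i-j}s_j$. Then $U_i=1$ for $1\leq i\leq n$, while $U_0=\int\phi\,dm$ and $U_{-1}=\int\phi^2\,dm$. Hence
\begin{equation*}
\|(1-\zeta^2)W\|^2=2\sum_{i=1}^ns_i(U_i-U_{i-2})=2s_1\int\{1-\phi^2+\rho(1-\phi)\}\,dm(\phi).
\end{equation*}
Because of the noise, the squared norm of any polynomial is at least $\sigma_\epsilon^2$ times the sum of its squared coefficients. The first two coefficients of $(1-\zeta^2)W$ are $s_1$ and $s_2$, and the last two are $-s_2$ and $-s_1$. Therefore
\begin{equation*}
\|(1-\zeta^2)W\|^2\geq2\sigma_\epsilon^2(s_1^2+s_2^2)=2s_1w_1(1+\rho^2).
\end{equation*}
Comparing the two expressions, completing the square and using \eqref{atom},
\begin{equation*}
w_1(1+\rho^2)\leq\Big(1+\frac\rho2\Big)^2-\int\Big(\phi+\frac\rho2\Big)^2dm(\phi)\leq\Big(1+\frac\rho2\Big)^2-\frac{w_1\rho^2}{4}.
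\end{equation*}
It follows that
\begin{equation*}
w_2=\rho w_1\leq\frac{\rho(2+\rho)^2}{4+5\rho^2}=\frac43-\frac{(2-\rho)(3\rho^2-2\rho+8)}{3(4+5\rho^2)}<\frac43.
\end{equation*}

For sharpness, take $n=3$, $\sigma_\epsilon=1$ and $\nu_x=v\delta_\phi$. As $\phi\to-1$, we have $\Sigma\to I+vaa^T$ with $a=(1,-1,1)^T$, and hence $w\to\bone-va/(1+3v)$. The second element of this limit tends to $4/3$ as $v\to\infty$.
\end{proof}

If $\nu_x$ is concentrated on $[0,1)$, then Theorem \ref{thm:wopt} and Corollary \ref{cor:basic}(iii) give $0<w_i^\opt\leq1$ for all $i$. In this case, the optimal parametrization lies between the centered one ($w=0$) and the noncentered one ($w=\bone$).

\section{Conclusion}
We have shown that the BLUE weights of all mixtures of first order autoregressions with coefficients in a compact subinterval of $(-1,1)$ form the convex hull of the weights of the two-component models at its endpoints. Extremal problems that are linear in the weights thus reduce to problems in one variable, whatever the number of components. This gave the exact range of intervals on which the weights are always positive. The underlying representation of the row sums also led to sharp uniform bounds for the weights and for the optimal noncentering parameters. We have not determined the best lower bound for $w_i^\opt$, the best bound for $\sum_i|\pi_i|$ at a fixed even order $n\geq6$, or the behavior in the boundary case $d=1$ of Theorem \ref{thm:large}.

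\end{document}
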